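# The exact trade-off between step size and strict pseudocontractivity in a three-step algorithm for hierarchical variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Al-Homidan and Ansari proposed a three-step algorithm for a variational inequality over the common solutions of a convex minimization problem and two fixed point problems. They require a step size $\lambda<2/L$ and, separately, the inequality $(\gamma+\delta)\zeta\le\gamma$ between the weights $\sigma,\gamma,\delta$ and the constant $\zeta$ of a strict pseudocontraction. We show that each requirement can be traded against the other, and we find the sharp threshold $\Lambda$ for $\lambda L$ whenever $\delta<1-\zeta$. We assume that the problem is solvable, the gradient is $L$-Lipschitz on the whole space, an error bound holds, the weights converge, and the vanishing parameters obey explicit rate conditions. Then the algorithm converges strongly if $\lambda L<\Lambda$, and it can converge to a nonsolution if $\lambda L>\Lambda$. The threshold is characterized by a semidefinite problem of order five. Outside an explicit exceptional set of weights, it equals $(2-\sigma)\min\{2(1-\zeta)/(1-\zeta+\delta),\,1/(1-\sigma)\}$.

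## 1 Introduction

Suppose that $C$ is a nonempty closed convex set in a real Hilbert space $H$, and that $f:H\to\mathbf R$ is convex with an $L$-Lipschitz gradient. For every $\lambda>0$, the solution set $\Xi$ of
$$\min_{x\in C}f(x)\tag{1.1}$$
is the fixed point set of the gradient-projection mapping $G=P_C(I-\lambda\nabla f)$. When $\lambda<2/L$ this mapping is averaged [1]. It can then be inserted into schemes for hierarchical variational inequalities, that is, variational inequalities over fixed point sets; see [2–4].

Ceng, Al-Homidan and Ansari [5] did so for the intersection of $\Xi$ with the fixed point sets of a nonexpansive mapping $T$ and a $\zeta$-strict pseudocontraction $\Gamma$. Apart from vanishing terms, one iteration of their algorithm applies $G$, then $T$, and then
$$W=\sigma I+\gamma G+\delta\Gamma G,\qquad \sigma+\gamma+\delta=1 .$$
They impose the two conditions
$$\lambda L<2,\qquad(\gamma+\delta)\zeta\le\gamma,\tag{1.2}$$
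which make all three mappings nonexpansive. We ask which values of $\lambda,\sigma,\gamma,\delta,\zeta$ the algorithm actually tolerates.

The answer is larger than (1.2) because of the order of the steps. The mapping $W$ of one iteration is followed by the mapping $G$ of the next, and $T$ does not intervene. The two gradient evaluations in $GW$ are linked by convexity, so either factor can compensate for an expansion caused by the other. For $\delta<1-\zeta$, and under the assumptions listed in Section 3, we prove that there is a sharp threshold $\Lambda$ for $\lambda L$. It is given by
$$\Lambda=(2-\sigma)\min\Big\{\frac{2(1-\zeta)}{1-\zeta+\delta},\ \frac1{1-\sigma}\Big\},\tag{1.3}$$
except possibly when $\frac{3-\sqrt5}2<\sigma<\frac{3-\sqrt3}2$ and $\frac{\delta}{1-\zeta}<\sqrt5-2$. In that range we have an exact finite-dimensional characterization and explicit bounds, but no general closed formula. For the limiting weights $\sigma=\frac12$, $\gamma=\delta=\frac14$ suggested in [5], conditions (1.2) read $\lambda L<2$ and $\zeta\le\frac12$, whereas
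$$\Lambda=\frac{12(1-\zeta)}{5-4\zeta}\qquad\text{for }0\le\zeta<\tfrac34 .$$

Two lines of earlier work are closest to ours. The calculus of conically averaged mappings [6] admits expansive factors when the complete iteration is averaged. This does not cover our range, in which $GW$ need not be nonexpansive. Altschuler and Parrilo [7], following Altschuler's thesis, and Grimmer [8] showed that short gradient steps can compensate for steps longer than $2/L$. Bok and Altschuler [9] extended this to projected and proximal steps. We borrow that idea, together with the Gram matrix method of performance estimation [10–12]. The results in [7–9] concern the minimization problem alone, with no additional fixed point constraints and no upper level. Hybrid steepest descent for quasi-nonexpansive mappings goes back to Yamada and Ogura [13], whose upper-level operator is strongly monotone. Here it is merely monotone, and $T$ need not be averaged.

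## 2 Preliminaries and formulations

For a real number $\xi$, put $\xi^+=\max\{\xi,0\}$ and $\xi^-=\max\{-\xi,0\}$. An operator $U$ is called $c$-inverse strongly monotone ($c$-ism) if
$$\langle Ux-Uy,x-y\rangle\ge c\|Ux-Uy\|^2$$
for all $x,y$ in its domain. For $\zeta\in[0,1)$, a mapping $\Gamma$ is a $\zeta$-strict pseudocontraction exactly when $I-\Gamma$ is $\frac{1-\zeta}2$-ism. The case $\zeta=0$ is that of nonexpansive mappings. The next three lemmas are known.

**Lemma 2.1** (see [14, Theorem 18.15]) *If $\phi:H\to\mathbf R$ is convex and $\nabla\phi$ is $\ell$-Lipschitz, then*
$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac1{2\ell}\|\nabla\phi(x)-\nabla\phi(y)\|^2,\qquad\forall x,y\in H .$$
*In particular, $\nabla\phi$ is $\frac1\ell$-ism.*

**Lemma 2.2** *If $0<\lambda L<4$, then $I-G$ is $(1-\lambda L/4)$-ism.*

*Proof* Put $r=(I-G)x-(I-G)y$ and $g=\lambda(\nabla f(x)-\nabla f(y))$. Monotonicity of the normal cone of $C$ gives $\langle r-g,x-y-r\rangle\ge0$. Hence
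$$\langle r,x-y\rangle\ge\frac{\|g\|^2}{\lambda L}-\langle g,r\rangle+\|r\|^2\ge\Big(1-\frac{\lambda L}4\Big)\|r\|^2.\qquad\square$$

**Lemma 2.3** [15] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_nt_n+\varepsilon_n$, where $s_n\in(0,1)$, $\sum s_n=\infty$, $\limsup t_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

Let $S,T,\Gamma,Q$ be self-mappings of $C$, where $S$ and $T$ are nonexpansive, $\Gamma$ is a $\zeta$-strict pseudocontraction, and $Q$ is a $\rho$-contraction. Put $F=\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\Xi$, a closed convex set. The problem of [5] is to
$$\text{find }\tilde x\in F\text{ such that }\langle\tilde x-S\tilde x,\tilde x-x\rangle\le0,\qquad\forall x\in F.\tag{2.1}$$
Its solution set $\Omega$ is closed and convex. When $\Omega\ne\emptyset$, we denote by $x^*$ the unique fixed point of $P_\Omega Q$. With $G_n=P_C(I-\lambda(\nabla f+\alpha_nI))$, the algorithm of [5] is
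$$\begin{cases}y_n=\theta_nSx_n+(1-\theta_n)x_n,\\ z_n=\beta_nQy_n+(1-\beta_n)TG_ny_n,\\ x_{n+1}=\sigma_nz_n+\gamma_nG_nz_n+\delta_n\Gamma G_nz_n.\end{cases}\tag{2.2}$$

We now define the threshold. Fix $\mu\in(0,1)$, $\chi>0$ and $b>0$. To a tuple $(g_0,g_1,h_0,h_1,e)$ of vectors in a real inner product space, associate
$$r_i=bg_i+h_i,\qquad v=\mu r_0+e,\qquad E=v-g_0+g_1,\qquad D=v-r_0+r_1,$$
$$R_i=\|h_i\|^2-b(b-2)\|g_i\|^2=\|r_i\|^2+2b\langle g_i,g_i-r_i\rangle,$$
and
$$\begin{aligned}\Phi_0&=\mu R_0+R_1+\mu\|r_0\|^2+2\langle e,r_0\rangle+\chi^{-1}\|e\|^2-\|v\|^2,\\ \Phi&=\Phi_0+2\mu\big(b\langle g_1,E\rangle^++\langle h_1,D\rangle^+\big)+2\big(b\langle g_0,E\rangle^-+\langle h_0,D\rangle^-\big).\end{aligned}$$
In the application, the $g_i$ come from the two gradient evaluations, the $h_i$ from the two projections, and $e$ from $\Gamma$. The tuple is *admissible* if
$$\langle g_0-g_1,E\rangle\ge0\quad\text{and}\quad\langle h_0-h_1,D\rangle\ge0.\tag{2.3}$$

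**Definition 2.1** The number $b>0$ is *stable* if $\Phi\ge0$ for every admissible tuple. We let $\Lambda(\mu,\chi)$ be the supremum of the stable numbers, and put $\Lambda(\mu,\chi)=0$ if there are none.

As a function of the $5\times5$ Gram matrix of the tuple, $\Phi$ is convex and piecewise linear, and the constraints (2.3) are linear. Thus the stability of a given $b$ is a semidefinite problem of order five.

**Lemma 2.4** *Given a tuple and points $p,u_0$, put*
$$u_1=u_0-v,\qquad a_i=u_i-p-g_i,\qquad d_i=u_i-p-r_i,\qquad s_i=b\langle g_i,a_i\rangle+\langle h_i,d_i\rangle .$$
*Then $E=a_0-a_1$, $D=d_0-d_1$, and*
$$2\langle r_i,u_i-p\rangle=2s_i+R_i+\|r_i\|^2,\tag{2.4}$$
$$\|u_0-p\|^2-\|d_1\|^2=\Phi_0+2\mu s_0+2s_1+2\langle e,d_0\rangle-\chi^{-1}\|e\|^2.\tag{2.5}$$

*Proof* We have $\langle r_i,u_i-p\rangle=s_i+b\|g_i\|^2+\langle h_i,r_i\rangle$, which is (2.4). To obtain (2.5), insert (2.4) into the sum of the identities
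$$\begin{aligned}\|u_0-p\|^2-\|u_1-p\|^2&=2\mu\langle r_0,u_0-p\rangle+2\langle e,d_0+r_0\rangle-\|v\|^2,\\ \|u_1-p\|^2-\|d_1\|^2&=2\langle r_1,u_1-p\rangle-\|r_1\|^2.\qquad\square\end{aligned}$$

## 3 Main results

The data $f,S,T,\Gamma,Q$ are as above. Put $A=I-G$, $B=I-\Gamma$ and
$$\operatorname{res}(x)=\|x-Tx\|+\|Ax\|+\|Bx\|.$$
We work under the following assumptions.

- **(C1)** $\alpha_n\ge0$ and $\sum\alpha_n<\infty$.
- **(C2)** $\beta_n,\theta_n\in(0,1)$, $\sum\beta_n=\infty$, $\theta_n\to0$, $\beta_n/\theta_n\to0$ and $\theta_n^2/\beta_n\to0$.
- **(C3)** $|\theta_n-\theta_{n-1}|+|\beta_n-\beta_{n-1}|=o(\beta_n^2)$.
- **(C4)** $\sigma_n,\gamma_n,\delta_n\ge0$, $\sigma_n+\gamma_n+\delta_n=1$, and $(\sigma_n,\gamma_n,\delta_n)\to(\sigma,\gamma,\delta)$ with $\sigma,\delta>0$.
- **(C5)** $\Omega\neq\emptyset$, and for each bounded $X\subset C$ there is $k>0$ such that $\operatorname{res}(x)\ge k\operatorname{dist}(x,F)$ for all $x\in X$.

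From now on,
$$\mu=1-\sigma,\qquad\chi=\frac\delta{1-\zeta},\qquad\Lambda=\Lambda(\mu,\chi).$$
In this notation, the second condition in (1.2) is $\chi\le\mu$.

**Theorem 3.1** *If $\chi>1$, then $\Lambda=0$. If $\chi<1$, then*
$$\min\{b_1,b_2,b_3\}\le\Lambda\le\min\{b_1,b_2\},$$
*where*
$$b_1=\frac{2(1+\mu)}{1+\chi},\qquad b_2=1+\frac1\mu,\qquad b_3=2+\frac1{1+\mu}.$$
*Consequently, for $\chi<1$, formula (1.3) holds unless*
$$\frac{\sqrt3-1}2<\mu<\frac{\sqrt5-1}2\quad\text{and}\quad\chi<\frac{2\mu^2+2\mu-1}{3+2\mu}.\tag{3.1}$$

*Proof* The right side of (1.3) is $\min\{b_1,b_2\}$, and (3.1) is equivalent to $b_3<\min\{b_1,b_2\}$. So the last assertion follows from the bounds, which we prove in three steps.

STEP 1. Upper bounds.

We test three admissible tuples of real numbers.

- The tuple $(0,0,0,0,1)$ gives $\Phi=\chi^{-1}-1$. Hence no $b$ is stable when $\chi>1$.
- Take $r_0=1$, $e=-\chi$, $r_1=1-\mu+\chi$ and $g_i=r_i-1/b_1$. Then $E=D=0$ and $\mu g_0+g_1=(1+\chi)/2$. Therefore $\Phi=(1+\chi)(1-b/b_1)$, which is negative for $b>b_1$.
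- The tuple $(1,1-\mu b,0,0,0)$ has $E=0$ and $\Phi=1-(b-1)^2(\mu b-1)^2$, which is negative for $b>b_2$.

STEP 2. Reduction of the lower bound to one quadratic form.

Let $\chi<1$ and $b=\min\{b_1,b_2,b_3\}$, so that $b>1+\mu$. For a fixed tuple, $\Phi$ is nonincreasing in $\chi$. After increasing $\chi$ within $(0,1)$, we may therefore assume that $b=2(1+\mu)/(1+\chi)$. Put
$$j=b-2,\qquad J=(1+\mu)j,\qquad\kappa=1+\mu-\mu b=1-\mu-\mu j,\qquad\omega=\frac b{1+\mu}=\frac2{1+\chi}.$$
The choice of $b$ gives
$$0\le\kappa\le b,\qquad \kappa+J=1-\mu+j>0,\qquad -1<j<2\mu,\qquad J\le1,\qquad 1<\omega<2 .$$
Let $t=0$ if $j\le\mu$, and let $t=1-\mu/j\in(0,\frac12)$ if $j>\mu$. Define
$$m_0=2\omega\big(\kappa-t(1-\mu j)\big),\qquad m_1=2\omega\big(\kappa+J-t(1+j)\big).$$
Then
$$m_1-m_0=2bj(1-t)\in[-2b,2\mu b],\qquad m_1(1-\mu j)-m_0(1+j)=2\mu bj.\tag{3.2}$$
Both numbers are nonnegative. This is clear for $t=0$. For $t>0$ we have $m_0=2\omega\mu(1-J)/j$ and $m_1=m_0+2\mu b$.

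For an admissible tuple, the numbers $\xi_i=\langle g_i,E\rangle$ satisfy $\xi_1\le\xi_0$. Hence $m_1\xi_1-m_0\xi_0$ is at most $(m_1-m_0)\xi_1$ and also at most $(m_1-m_0)\xi_0$. By (3.2), it is at most $2\mu b\xi_1^++2b\xi_0^-$. Since $0\le\kappa\le b$, we conclude that
$$\Phi\ge\Psi:=\Phi_0+\langle m_1g_1-m_0g_0,E\rangle-\frac{2\kappa}b\langle h_0,D\rangle .$$

STEP 3. $\Psi\ge0$ for all tuples.

Expanding in an orthonormal basis reduces the claim to real numbers. We may assume $j\ne0$, since the case $j=0$ follows by continuity. Take $(g_0,g_1,h_0,h_1,v)$ as independent variables, and put $\nu=\mu-\chi=J/b$. Then
$$\Psi=\mu h_0^2+h_1^2-bj(\mu g_0^2+g_1^2)+\nu r_0^2+\frac{(v-\nu r_0)^2}\chi-v^2+(m_1g_1-m_0g_0)E-\frac{2\kappa}bh_0D .$$
At the point $(1+j,\,1-\mu j,\,-bj,\,-\kappa j,\,J)$ we have $r_0=b$, $v=\nu r_0$ and $E=D=0$. By (3.2), the five partial derivatives of $\Psi/2$ at this point are
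$$bj(1-\mu-\mu j-\kappa),\quad-bj(1-\mu-\mu j-\kappa),\quad J-\mu bj-\kappa j,\quad 0,\quad -J+\mu bj+\kappa j .$$
All of them vanish, so $\Psi$ is invariant under translations along this vector. Its third coordinate is nonzero, and hence it suffices to treat $h_0=0$.

In that case $r_0=bg_0$. Substituting $g_1=g_0-v+E$ and $Y=Jg_0$, we obtain
$$\Psi=h_1^2+2\omega Y(v-tE)+\frac{(Y-v)^2}\chi-v^2-bj(v-E)^2-m_1(v-E)E .$$
Minimize over $h_1$ and $Y$, and use $\chi\omega=2-\omega$. With $\kappa'=\kappa-tj$ and $\eta=t(2-\omega)$, the result is
$$\Psi\ge\big(\omega^2-(1+j)^2\big)v^2-2\omega(\kappa'-\eta)vE+\omega(J+2\kappa'-2t-t\eta)E^2 .$$
Since $\omega-(1+j)=\kappa/(1+\mu)$ and $\omega+1+j\ge b$, the first coefficient is at least $\omega\kappa$. It remains to verify that
$$\kappa\ge|\kappa'-\eta|\quad\text{and}\quad J+2\kappa'-2t-t\eta\ge|\kappa'-\eta|.\tag{3.3}$$
For $t=0$ these follow from $\kappa\ge0$ and $\kappa+J>0$. For $t>0$ we have
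$$\kappa'=1-J\ge0,\qquad\eta=\frac{tj(1-2t)}{1+\mu}.$$
As $j\le1$ and $t<\frac12$, we get $0\le\eta\le tj$ and $(1+t)\eta\le1-2t$. The left sides in (3.3) equal $\kappa'+tj$ and $\kappa'+1-2t-t\eta$, so both are at least $\kappa'+\eta$. Thus $b$ is stable. $\square$

**Remark 3.1** Let $\chi<1$.

(a) We always have $2-\sigma<\Lambda<3$. Moreover, $\Lambda-2$ has the same sign as $\gamma-(\gamma+\delta)\zeta$. In particular, $\Lambda=2$ exactly when the second condition in (1.2) is an equality.

(b) The exception (3.1) cannot be omitted. For $\mu=\frac12$, the values $(g_0,g_1,r_0,r_1,e)=(13,4,22,11,0)$ give $E=2$, $D=0$ and $\Phi=484-165b$. Hence $\Lambda\le44/15$, which is smaller than the right side of (1.3) when $\chi<1/44$.

**Theorem 3.2** *Assume (C1)–(C5), $\delta<1-\zeta$ and $0<\lambda L<\Lambda$. Then, for every $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ defined by (2.2) converge strongly to the solution $x^*=P_\Omega Qx^*$ of (2.1).*

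*Proof* By Theorem 3.1 and Lemma 2.2, $A$ is inverse strongly monotone. Below, $K$ denotes a constant that may change from line to line. It depends neither on $n$ nor on the iterates.

STEP 1. There is $c\in(0,1)$ such that, for all $u_0,u_1\in C$ and $p\in\Xi$, the vector $e=u_0-u_1-\mu Au_0$ satisfies
$$\|Gu_1-p\|^2\le\|u_0-p\|^2-2\langle e,Gu_0-p\rangle+\Big(\frac1\chi-c\Big)\|e\|^2-c\sum_{i=0}^1\langle Au_i,u_i-p\rangle.\tag{3.4}$$

Choose a stable $b>\lambda L$, and put
$$\epsilon=\frac b{\lambda L}-1>0,\qquad g_i=\frac\lambda b\big(\nabla f(u_i)-\nabla f(p)\big),\qquad h_i=Au_i-bg_i .$$
In the notation of Lemma 2.4, $r_i=Au_i$, $v=u_0-u_1$ and $d_i=Gu_i-p$.

Apply Lemma 2.1 to $\phi=\frac\lambda b(f-\langle\nabla f(p),\cdot\rangle)$, with $1/\ell=1+\epsilon$. Summing over the cycles of length two on $\{p,u_0,u_1\}$ gives $\langle g_i,a_i\rangle\ge\epsilon\|g_i\|^2$ and $\langle g_0-g_1,E\rangle\ge0$. Summing over a cycle of length three gives
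$$\langle g_0,u_0-p\rangle\ge\langle g_1,v\rangle+\frac{1+\epsilon}2\big(\|g_0\|^2+\|g_1\|^2+\|g_0-g_1\|^2\big).$$
The same holds with the indices exchanged and $v$ replaced by $-v$. Therefore
$$\langle g_0,a_0\rangle\ge\langle g_1,E\rangle^++\frac\epsilon2\|g_0\|^2,\qquad\langle g_1,a_1\rangle\ge\langle g_0,E\rangle^-+\frac\epsilon2\|g_1\|^2 .$$

Next consider the sum of the indicator function of $C$ and $\lambda\langle\nabla f(p),\cdot\rangle$. It has the subgradient $h_i$ at $Gu_i$ and the subgradient $0$ at $p$. Cyclic monotonicity gives
$$\langle h_0-h_1,D\rangle\ge0,\qquad\langle h_0,d_0\rangle\ge\langle h_1,D\rangle^+,\qquad\langle h_1,d_1\rangle\ge\langle h_0,D\rangle^- .$$
Thus the tuple is admissible and $s_0,s_1\ge0$. By stability,
$$Z:=\Phi_0+2\mu s_0+2s_1\ge\mu b\epsilon\big(\|g_0\|^2+\|g_1\|^2\big).\tag{3.5}$$

Since $s_1\ge-\langle h_0,D\rangle$, we also have
$$Z\ge2\mu(s_0+s_1)+\big[\Phi_0-2\sigma\langle h_0,D\rangle\big].$$
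When $g_0=g_1=0$, the quadratic form in brackets equals
$$\|h_0\|^2+\|h_1-\sigma h_0\|^2+(\chi^{-1}-1)\|e\|^2,$$
which is positive definite because $\chi<1$. Apply Young's inequality to the terms containing $g_0$ or $g_1$, and add a large multiple of (3.5). This yields $c_0>0$ such that
$$Z\ge c_0\Big(s_0+s_1+\|e\|^2+\sum_{i=0}^1\big(\|g_i\|^2+\|h_i\|^2\big)\Big).$$
By (2.4), $Z\ge c(\|e\|^2+\sum_i\langle r_i,u_i-p\rangle)$ for some $c\in(0,1)$. Now (3.4) follows from (2.5).

STEP 2. An estimate for one cycle without regularization.

For $u\in C$ and $n\ge1$, define
$$x=\sigma_{n-1}u+\gamma_{n-1}Gu+\delta_{n-1}\Gamma Gu,\qquad y=x+\theta_n(Sx-x),\qquad z=\beta_nQy+(1-\beta_n)TGy .$$
For $p\in F$, put
$$N=\|Au\|+\|Ay\|+\|BGu\|,\qquad\mathcal D=\langle Au,u-p\rangle+\langle Ay,y-p\rangle+\langle BGu,Gu-p\rangle .$$
By inverse strong monotonicity, each term of $\mathcal D$ is nonnegative, and $\mathcal D\ge c_1N^2$ for some $c_1>0$. We claim that there is $\tau>0$ such that, for all large $n$, all $u\in C$ and all $p\in F$,
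$$\|Gy-p\|^2\le\|u-p\|^2+2\theta_n\langle Sx-x,Gu-p\rangle+K\theta_n^2\|Sx-x\|^2-4\tau\mathcal D.\tag{3.6}$$

Use (3.4) with $u_0=u$ and $u_1=y$, so that
$$e=\delta_{n-1}BGu+(\sigma-\sigma_{n-1})Au-\theta_n(Sx-x).$$
Young's inequality gives
$$\Big(\frac1\chi-c\Big)\|e\|^2\le\Big(\frac1\chi-\frac c2\Big)\delta_{n-1}^2\|BGu\|^2+K(\sigma-\sigma_{n-1})^2\|Au\|^2+K\theta_n^2\|Sx-x\|^2 .$$
Now insert $\|BGu\|^2\le\frac2{1-\zeta}\langle BGu,Gu-p\rangle$. The total coefficient of $\langle BGu,Gu-p\rangle$ becomes
$$-2\delta_{n-1}+\Big(\frac1\chi-\frac c2\Big)\frac{2\delta_{n-1}^2}{1-\zeta}\longrightarrow-c\delta\chi<0 .$$
Finally, $\|Au\|^2$ and $|\langle Au,Gu-p\rangle|$ are at most $K\langle Au,u-p\rangle$. Hence the terms containing $\sigma-\sigma_{n-1}$ are absorbed for large $n$. This proves (3.6).

STEP 3. A comparison path converging to $x^*$.

As in iterative regularization [16], we compare the iterates with the zeros of strongly monotone operators. We take
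$$U_n=(1-\beta_n)(I-T)+\tau(A+B)+\theta_n(I-S)+\beta_n(I-Q),$$
where $\tau$ is the constant in (3.6). This operator is Lipschitz and $(1-\rho)\beta_n$-strongly monotone on $C$. For small $t>0$, the mapping $I-tU_n$ is a contraction, and it is a convex combination of self-mappings of $C$. Hence $U_n$ has a unique zero $q_n\in C$.

There is $c_2>0$ such that, for large $n$, all $w\in C$ and all $p\in F$,
$$\begin{aligned}\langle U_nw,w-p\rangle\ge{}&c_2\operatorname{res}(w)^2+\theta_n\langle p-Sp,w-p\rangle\\&+\beta_n\langle p-Qp,w-p\rangle+(1-\rho)\beta_n\|w-p\|^2.\end{aligned}\tag{3.7}$$
Fix $\varrho>\|Qx^*-x^*\|/(1-\rho)$, and let $X=\{w\in C:\|w-x^*\|\le\varrho\}$. Since $x^*\in\Omega$,
$$\langle x^*-Sx^*,w-x^*\rangle\ge-\|x^*-Sx^*\|\operatorname{dist}(w,F).$$
Thus (3.7), (C5) and Young's inequality imply that, for $w\in X$,
$$\langle U_nw,w-x^*\rangle\ge\beta_n\big[(1-\rho)\|w-x^*\|^2-\langle Qx^*-x^*,w-x^*\rangle\big]-K\theta_n^2.\tag{3.8}$$
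For large $n$, the right side is positive whenever $\|w-x^*\|=\varrho$. By monotonicity, the left side is nonpositive on the segment $[x^*,q_n]$. Hence $q_n\in X$ for large $n$.

Put $p_n=P_Fq_n$. From (3.7) we get $c_2\operatorname{res}(q_n)^2\le K\theta_n\|q_n-p_n\|$, and then (C5) gives
$$\operatorname{res}(q_n)+\|q_n-p_n\|\le K\theta_n.\tag{3.9}$$
So every weak cluster point $q$ of $\{q_n\}$ lies in $F$. Taking $w=q_n$ in (3.7) and dividing by $\theta_n$, we obtain $\langle p-Sp,q-p\rangle\le0$ for all $p\in F$. Replacing $p$ by $q+t(p-q)$ and letting $t\downarrow0$ shows that $q\in\Omega$. Consequently $\limsup\langle Qx^*-x^*,q_n-x^*\rangle\le0$, and (3.8) yields $q_n\to x^*$.

Put $\bar q_n=\beta_nQq_n+(1-\beta_n)Tq_n$. Then $\bar q_n\to x^*$, and the equation $U_nq_n=0$ reads
$$\bar q_n-q_n=\tau(A+B)q_n+\theta_n(q_n-Sq_n).\tag{3.10}$$
Strong monotonicity and (C3) give
$$(1-\rho)\beta_n\|q_n-q_{n-1}\|\le\|(U_n-U_{n-1})q_{n-1}\|=o(\beta_n^2).$$
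Therefore
$$\|\bar q_n-\bar q_{n-1}\|=o(\beta_n).\tag{3.11}$$

STEP 4. In the notation of Step 2, with $V=1+\|u-\bar q_n\|$, we have for large $n$
$$\|z-\bar q_n\|^2\le\big(1-(1-\rho)\beta_n\big)\|u-\bar q_n\|^2+K\theta_n^2V^2.\tag{3.12}$$

We drop the index $n$ and apply (3.6) with $p=p_n$. All the mappings are Lipschitz, so $\|Sx-x\|\le KV$. Also
$$\|x-u\|\le N,\qquad\|Gu-u\|\le N,\qquad\|Gy-u\|\le N+K\theta V .$$
By (3.9) and the monotonicity of $I-S$, $A$ and $B$,
$$\begin{aligned}\|Gy-q\|^2-\|u-q\|^2&\le\|Gy-p\|^2-\|u-p\|^2+K\theta(N+\theta V),\\ \langle Sx-x,Gu-p\rangle&\le\langle Sx-x,x-q\rangle+KV(N+\theta)\le\langle Sq-q,u-q\rangle+KV(N+\theta),\\ \mathcal D&\ge\langle Au,u-q\rangle+\langle BGu,Gu-q\rangle-K\theta N\ge\langle(A+B)q,u-q\rangle-K\theta N .\end{aligned}$$
In (3.6), bound one half of $4\tau\mathcal D$ by the last line, and the other half by $\mathcal D\ge c_1N^2$. Using (3.10) and then Young's inequality, we find
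$$\begin{aligned}\|Gy-q\|^2&\le\|u-q\|^2-2\langle\bar q-q,u-q\rangle-2\tau c_1N^2+K\theta V(N+\theta V)\\&\le\|u-\bar q\|^2-\tau c_1N^2+K\theta^2V^2.\end{aligned}\tag{3.13}$$
On the other hand,
$$\|z-\bar q\|\le\beta\rho\|y-q\|+(1-\beta)\|Gy-q\|\le\big(1-(1-\rho)\beta\big)\|Gy-q\|+\beta N .$$
By convexity of the square,
$$\|z-\bar q\|^2\le\big(1-(1-\rho)\beta\big)\|Gy-q\|^2+\frac{\beta}{1-\rho}N^2 .$$
Since $\beta_n\to0$, this and (3.13) imply (3.12).

STEP 5. Convergence.

Take $u=z_{n-1}$. Since $\|G_nw-Gw\|\le\lambda\alpha_n\|w\|$ and all the mappings are Lipschitz, we have $\|z_n-z\|\le K(\alpha_{n-1}+\alpha_n)V$. Put $\ell_n=\|z_n-\bar q_n\|^2$. By (3.11), (3.12) and $\theta_n^2=o(\beta_n)$,
$$\ell_n\le\big(1-(1-\rho)\beta_n\big)\ell_{n-1}+\big(o(\beta_n)+\varepsilon_n\big)(1+\ell_{n-1}),$$
where $\varepsilon_n=K(\alpha_{n-1}+\alpha_n)$ is summable. Once the term $o(\beta_n)$ is at most $(1-\rho)\beta_n/2$, this gives $\ell_n\le(1+2\varepsilon_n)\max\{1,\ell_{n-1}\}$. So $\{\ell_n\}$ is bounded, and Lemma 2.3 shows that $\ell_n\to0$.

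Thus $z_n\to x^*$. Since $Gx^*=\Gamma x^*=x^*$, it follows from (2.2) that $x_n\to x^*$ and $y_n\to x^*$. $\square$

**Remark 3.2** Conditions (C2) and (C3) hold for $\theta_n=(n+2)^{-t}$ and $\beta_n=(n+2)^{-s}$ whenever
$$0<t<s<\min\{2t,(1+t)/2\}.$$
This contains the range $t<s<\min\{2t,1-t\}$ of [5, Remark 3.3].

The next theorem shows that $\Lambda$ cannot be increased for any choice of weights, including those in (3.1).

**Theorem 3.3** *Let $\zeta\in[0,1)$ and $\lambda,L>0$, let the parameters satisfy (C1)–(C4), and suppose that $\lambda L>\Lambda$. Then there are data $C,f,S,T,\Gamma,Q$ in $H=\mathbf R^6$, with these constants $L$ and $\zeta$, such that:*

(i) *$F=\Omega=\{0\}$ and (C5) holds;*

(ii) *after finitely many terms of the parameter sequences are discarded, some sequence $\{x_n\}$ generated by (2.2) converges to a point outside $F$.*

*Proof* Put $b=\lambda L$, which is not stable.

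STEP 1. Choice of vectors.

There is an admissible tuple with $\Phi<0$. For $e\ne0$ and small $\epsilon>0$, the tuple $(\epsilon e,0,\epsilon e,0,e)$ satisfies both inequalities (2.3) strictly, and so does a nearby linearly independent tuple. Add a small positive multiple of the Gram matrix of the latter to that of the first tuple. We obtain an admissible tuple with $\Phi<0$ that is a basis of $\mathbf R^5$.

Use the notation of Lemma 2.4 with $p=0$. By linear independence, we can choose $u_0\in\mathbf R^5$ so that
$$\begin{gathered}\langle g_0,a_0\rangle=\langle g_1,E\rangle^+,\qquad\langle g_1,a_1\rangle=\langle g_0,E\rangle^-,\\ \langle h_0,d_0\rangle=\langle h_1,D\rangle^+,\qquad\langle h_1,d_1\rangle=\langle h_0,D\rangle^-,\qquad 2\chi\langle e,d_0\rangle=\|e\|^2 .\end{gathered}$$
Then (2.5) gives
$$\|u_0\|^2-\|d_1\|^2=\Phi<0.\tag{3.14}$$
If $\xi_1\le\xi_0$, then $\xi_1\le\xi_1^+-\xi_0^-\le\xi_0$. Applying this to the two inequalities (2.3), we get
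$$\langle g_i,a_i\rangle\ge\max\{0,\langle g_{1-i},a_i\rangle\},\qquad\langle h_i,d_i\rangle\ge\max\{0,\langle h_{1-i},d_i\rangle\},\qquad i=0,1 .$$
Put $\Delta=\operatorname{conv}\{0,g_0,g_1\}$ and $\psi(x)=\max\{0,\langle h_0,x\rangle,\langle h_1,x\rangle\}$. The last inequalities say that $P_\Delta u_i=g_i$ and $h_i\in\partial\psi(d_i)$. In particular $u_0\neq0$, and
$$\operatorname{prox}_\psi(u_i-bP_\Delta u_i)=d_i,\qquad i=0,1,\tag{3.15}$$
where $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$.

STEP 2. Construction of $C$, $f$ and $\Gamma$.

The function $\varphi(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,\Delta)^2$ is convex and nonnegative, with $\varphi(0)=0$ and $\nabla\varphi=P_\Delta$. (Gradients given by projections are a known device for lower bounds; see, for example, [17].) For $M>0$, define in $\mathbf R^5\times\mathbf R$
$$C=\{(x,t):\psi(x)\le Mt\},\qquad f(x,t)=L\varphi(x)+\frac M\lambda t .$$
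Then $C$ is a closed convex cone, $\nabla f$ is $L$-Lipschitz, and $0\in\Xi$. Put
$$\hat u=\Big(u_0,\frac{\psi(u_0)}M\Big),\qquad\hat e=\Big(e,-\frac{\psi(-e)}M\Big),\qquad\Gamma w=w-\frac2{1-\zeta}\,\frac{\langle\hat e,w\rangle^+}{\|\hat e\|^2}\,\hat e .$$
Both $\hat u$ and $-\hat e$ belong to $C$, so $\Gamma(C)\subset C$. The operator $I-\Gamma$ is $\frac2{1-\zeta}$ times the projection onto a ray. Hence $\Gamma$ is a $\zeta$-strict pseudocontraction, and $\Gamma0=0$.

For $t<M$ we have $P_C(x,t-M)=(x',\psi(x')/M)$, where $x'$ minimizes
$$\frac12\|x'-x\|^2+\Big(1-\frac tM\Big)\psi(x')+\frac{\psi(x')^2}{2M^2}.$$
These functions are $1$-strongly convex, their minimizers satisfy $\|x'\|\le\|x\|$, and they converge uniformly on bounded sets as $M\to\infty$. Therefore $P_C(x,t-M)\to(\operatorname{prox}_\psi x,0)$, uniformly for bounded $(x,t)$. By (3.15) and $2\chi\langle e,d_0\rangle=\|e\|^2$, we obtain successively
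$$G\hat u\to(d_0,0),\qquad W\hat u\to(u_0-\mu r_0-e,0)=(u_1,0),\qquad GW\hat u\to(d_1,0).$$
In view of (3.14), we can fix $M$ so that $\hat w=GW\hat u$ satisfies $\|\hat w\|>\|\hat u\|>0$.

STEP 3. Construction of $T$, $S$ and $Q$.

Choose $1<\varrho<\|\hat w\|/\|\hat u\|$, and put
$$Tw=\min\Big\{1,\frac{\varrho\langle w,\hat w\rangle^+}{\|\hat w\|^2}\Big\}\hat u,\qquad S=I,\qquad Q\equiv\hat u .$$
The mapping $T:C\to C$ is a contraction with fixed point $0$. This proves (i).

Moreover, $T$ equals $\hat u$ near $\hat w$. Let $W_n=\sigma_nI+\gamma_nG_n+\delta_n\Gamma G_n$. Since $G_nW_{n-1}\hat u\to\hat w$, there is $n_0\geq1$ such that $TG_nW_{n-1}\hat u=\hat u$ for all $n\ge n_0$. Start (2.2) at index $n_0$ with $x_{n_0}=W_{n_0-1}\hat u$. By induction, $z_n=\hat u$ for all $n\ge n_0$, and hence $x_n\to W\hat u$. This limit is nonzero because $GW\hat u\ne0=G0$. $\square$

**Remark 3.3** For $\lambda L>2$, the mapping $GW$ need not be nonexpansive. Take $H=C=\mathbf R$, $\Gamma=I$ and $f'=LP_{[-1,1]}$, and put $b=\lambda L$. For $\max\{1,\mu b\}<u<1+\mu b$ we have $GWu=(1-b)(u-\mu b)$, whose slope exceeds one in absolute value. This is why the proof of Theorem 3.2 does not compare successive iterates, as the proof in [5] does.

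**Remark 3.4** Theorems 3.1–3.3 compare with [5, Theorem 3.2] as follows.

(a) Conditions (1.2) are replaced by $\delta<1-\zeta$ and $\lambda L<\Lambda$. If either inequality is strictly reversed, the algorithm can fail. The borderline cases $\delta=1-\zeta$ and $\lambda L=\Lambda$ are not settled here.

(b) Neither the boundedness of $\{x_n\}$ nor the relation $\|x_n-z_n\|=o(\theta_n)$ is assumed. We assume instead that $\Omega\ne\emptyset$, which is necessary for the conclusion.

(c) The error bound in (C5) follows from the bound $\|x-TGx\|\ge k\operatorname{dist}(x,F)$ used in [5], since $\|x-TGx\|\le\|x-Tx\|+\|Ax\|$.

(d) Some of our assumptions are not made in [5]. We need $f$ to be convex with an $L$-Lipschitz gradient on all of $H$, we require the weights to converge, and we use (C3) in place of the variation conditions of [5].
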